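\documentclass[11pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\indep}{\mathrel{\perp\mspace{-10mu}\perp}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{innerass}{Assumption}
\newenvironment{namedassumption}[1]{\renewcommand\theinnerass{#1}\innerass}{\endinnerass}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

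\begin{document}

\title{A Pairwise-Sum Instrument:\\ Identification from Dependence with an Additive First Stage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
This paper studies covariates that are the sum of an endogenous and an exogenous component. Both are unobserved, and the second is related to the instruments in an unspecified way. The \emph{sum} of two observations' covariates is then a valid instrument for the \emph{difference} of their outcome equations. In the linear model, mere dependence between the instruments and every non-trivial linear combination of the covariates gives global identification and a $\sqrt n$-consistent, asymptotically normal estimator. The covariates must be integrable and satisfy a mild determinacy condition, but no moment of the disturbance and no excluded instrument is needed. The same restriction identifies non-parametric models when both components are non-negative with smooth positive densities. A single binary instrument suffices if its probability given the exogenous component is uniquely minimised at the origin, with positive partial derivatives there. It then identifies the counterfactual outcomes of a continuous non-separable model that is monotone in a scalar disturbance with a positive continuous conditional density. There may be any number of covariates, all uncorrelated with the instrument. For one covariate and an additive disturbance, under smoothness and moment conditions, contrasts of the structural function are estimable at the minimax rate of exogenous regression.

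\medskip
\noindent\textit{Keywords:} dependence, endogeneity, pairwise differences, binary instrument, non-parametric identification

\noindent\textit{JEL classification: C13, C14, C26}
\end{abstract}

\newpage

\section{Introduction}

An instrument can change the distribution of an endogenous covariate and leave its mean untouched. Conventional instrumental variable (IV) methods have no use for it. \citet{TS} propose to use it through their minimum dependence (MDep) estimator, which minimises the distance covariance between the residual and the instruments $Z$. Their relevance condition asks only that no non-trivial linear combination of the covariates $X$ be independent of $Z$. This raises a basic question. Under what exogeneity condition does dependence of unknown form suffice, and how much does it then identify?

Independence between the disturbance $U$ and $Z$ is not such a condition. Two coefficients can both leave a residual that is independent of a relevant instrument (Example~\ref{ex:counter}). Even when this does not happen, the MDep Hessian can be zero, so that its normal approximation does not apply (Example~\ref{ex:nonmono}).

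This paper gives an answer that builds on a feature of most of the examples in \citet{TS}. Suppose that
\begin{equation}\label{eq:add}
X=X^*+V,\qquad [U,V]\indep[X^*,Z].
\end{equation}
Neither $X^*$ nor $V$ is observed. The dependence between $U$ and $V$ is arbitrary, and so is that between $X^*$ and $Z$. The triangular model with independent errors is the case in which $X^*$ is a function of $Z$. In the errors-in-variables model, $X^*$ is the true covariate.

Now take two observations and exchange $[U_i,V_i]$ with $[U_j,V_j]$. The exchange preserves the joint distribution, leaves $X_i+X_j$ and $Z_i$ unchanged, and reverses the sign of $U_i-U_j$. Hence $[X_i+X_j,\,Z_i]$ is a valid instrument for the differenced equation, although it contains the endogenous covariates themselves. This \emph{pairwise-sum instrument} has three consequences.

(1) In the linear model, dependence is enough. Suppose that $X$ is integrable, and that the conditional laws of its linear combinations given $Z$ are determined by their moments or have non-vanishing characteristic functions. The MDep relevance condition then yields global identification and a $\sqrt n$-consistent, asymptotically normal estimator (Theorems~\ref{thm:id} and~\ref{thm:an}). No moment of $U$, excluded instrument, Hessian assumption or non-convex search is needed. With one endogenous covariate, the relevance condition cannot be weakened.

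(2) A binary instrument can identify a non-separable model with any number of endogenous covariates. Suppose that $X^*$ and $V$ are non-negative with smooth positive densities, and that $\Prob(Z=1\mid X^*)$ is smooth and uniquely minimised at the origin, with positive partial derivatives there. Let $Y=G(X,U)$, where $G$ is continuous, increasing and invertible in the scalar $U$, and $U$ has a positive continuous density given $V$. Then $G$ is identified up to a relabelling of $U$ (Theorem~\ref{thm:ns}). The instrument may be uncorrelated with every covariate. For additive models, the regularity and relevance conditions can be stated on the observed law of $[X,Z]$ alone (Theorem~\ref{thm:np}).

(3) Endogeneity need not slow down non-parametric estimation. With one such covariate and an additive disturbance, under smoothness and fourth-moment conditions, contrasts of the structural function on interior intervals are estimable at the minimax rate of exogenous regression (Theorem~\ref{thm:rate}). The estimator solves a convex problem and does not estimate a first stage.

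These gains have a price. Condition \eqref{eq:add} is stronger than $U\indep Z$, and the weaker pairwise conditions used below are not implied by $U\indep Z$ either. In particular, threshold models for a binary treatment are not covered.

Section~\ref{sec:lit} reviews earlier work, and Section~\ref{sec:est} introduces the instrument and the estimators. Section~\ref{sec:asy} treats the linear model, Section~\ref{sec:np} treats non-parametric models, and Section~\ref{sec:con} concludes. The Appendix contains the proofs.

\paragraph*{Notation:} A dagger marks an independent copy of an observation. Write $\wt\xi:=\xi-\xi^\dagger$, $\wt\xi_{ij}:=\xi_i-\xi_j$, $S:=X+X^\dagger$ and $S_{ij}:=X_i+X_j$. The average over ordered pairs $i\ne j$ is $\E_n$. Both $X\in\R^p$ and $Z\in\R^{p_Z}$ are row vectors, $W:=[Y,X,Z]$, and $\iota:=\sqrt{-1}$. The number $u$ clipped to $[-M,M]$ is $[u]_M$. Convolution is denoted by $*$, and $C$ is a constant that may change between lines.

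\section{Related Literature}\label{sec:lit}

Estimation from $U\indep Z$ goes back to \citet{Manski}; see also \citet{BW} and \citet{Poirier}. \citet{SHPP} minimise a kernel dependence measure. They point out, in their Section~2, that dependence between $X$ and $Z$ does not imply identification in that model. The relevance condition used here, and the aim of dispensing with moments of $U$, come from \citet{TS}. Their second exogeneity condition restricts $\wt U$ given both $X$ and $X^\dagger$. The present paper conditions on the sum only, which makes room for endogeneity. The symmetry of pairwise differences is exploited by \citet{HP}.

The closest results for the linear model use particular moments. \citet{Lewbel} uses first-stage heteroskedasticity. The causal Dantzig of \citet{RBM} uses changes in second moments under additive interventions, and is asymptotically normal given fourth moments. \citet[Theorem~3.2]{KASK} identify the effect of a scalar treatment from the first moment that differs between two environments. They assume a linear confounder and mutually independent noises with moment generating functions. The insight that any change in the law of an additive exogenous component identifies a scalar coefficient is thus already in their work. Section~\ref{sec:asy} allows any number of covariates, arbitrary instruments and disturbances without moments. It also provides $\sqrt n$ inference without selecting the order of a moment.

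Fourier arguments for errors in variables date back to \citet{Reiersol}. Exponential reweighting preserves the independence of additive components, a fact used in source separation \citep{Yeredor,GVX}. The pairwise-sum restriction is a conditional-moment form of that fact. The estimators use a continuum of exponential instruments, as in \citet{Bierens} and \citet{CF}.

Non-parametric IV regression under mean independence rests on completeness and is ill-posed \citep{NP,HH}. Completeness fails when the covariate is continuous and the instrument is binary. Control function methods \citep{NPV} accommodate binary instruments \citep{Torg,DF}, multivariate first stages \citep{Gunsilius} and instruments that do not shift the mean \citep{CT}. They rely on recovering the first-stage unobservable from $[X,Z]$, which is generally impossible under \eqref{eq:add}. Under $U\indep Z$ alone, \citet{DFHJM} and \citet{CFF} obtain local identification with discrete instruments, and the latter also give a high-level global condition. \citet{Loh} proves global identification for a topologically generic set of distributions. Section~\ref{sec:np} uses the additional structure \eqref{eq:add} to obtain global identification from explicit conditions. Its proofs use the classical reduction of a Volterra equation of the first kind by differentiation; see \citet{GLS}.

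\section{The Pairwise-Sum Estimator}\label{sec:est}

\subsection{Motivating examples}

\begin{example}[Independence is not enough]\label{ex:counter}
Let $Z\sim\mathrm{Ber}(0.5)$ and $U,\xi\sim\mathcal N(0,1)$ be mutually independent. Set $X=2ZU+\xi$ and $Y=X\theta_o+U$. The variance of $X$ depends on $Z$. Yet $U-X=(1-2Z)U-\xi$ is $\mathcal N(0,2)$ given either value of $Z$. Both $\theta_o$ and $\theta_o+1$ leave a residual independent of $Z$, so Theorem~1 of \citet{TS} needs a further condition.
\end{example}

\begin{example}[Non-monotone first stage]\label{ex:nonmono}
In the first example of \citet{TS}, $X=X^*+U$ and $Z=\ind{|X^*|<c}$, with $X^*$ and $U$ independent standard normals. Let $\mathcal Z$ be their doubly centred distance between $Z$ and $Z^\dagger$. The MDep Hessian is proportional to
\[
\E[\mathcal Z\wt X^2\mid\wt U=0]=\E[\mathcal Z(X^*-X^{*\dagger})^2]=-2\,\E[\mathcal ZX^*X^{*\dagger}].
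\]
This is zero because $\E[X^*\mid Z]=0$. However, \eqref{eq:add} holds, and $\E[\wt XSZ]=\mathrm{cov}[X^2,Z]\ne0$. Thus $SZ$ is a relevant instrument for $\wt X$ in the conventional sense.
\end{example}

\begin{example}[No excluded instrument]\label{ex:noexcl}
Let $Z$ take finitely many values. Let $X$ consist of one endogenous variable and indicators of all but one value of $Z$, so that $Z$ has an unrestricted additive effect on $Y$. No non-trivial linear combination of $X$ is independent of $Z$, unless the conditional laws of the endogenous variable are all translates of one another.
\end{example}

\begin{example}[One uncorrelated instrument for many covariates]\label{ex:many}
Let $X^*$ have $p$ independent standard exponential coordinates, and let $Z$ be binary with
\[
\Prob(Z=1\mid X^*)=\frac14+\frac1{8p}\sum_{l=1}^p\big(1-e^{-X_l^*}\big)\big(1+9e^{-X_l^*}\big).
\]
Let \eqref{eq:add} hold, with $V$ having any smooth positive density on $[0,\infty)^p$. The covariances of $X_l^*$ with $e^{-X_l^*}$ and $e^{-2X_l^*}$ are $-1/4$ and $-2/9$. Hence $\E[X\mid Z]=\E[X]$, and conventional IV identifies no slope. Section~\ref{sec:np} shows that this instrument identifies every continuous additive structural function on $[0,\infty)^p$, up to a constant.
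\end{example}

\subsection{The pairwise-sum instrument}

The exchange argument extends beyond \eqref{eq:add} to heteroskedastic disturbances.

\begin{proposition}\label{prop:swap}
Let $X=X^*+V$.
\begin{enumerate}[(a)]
\item Suppose $U=U_0+U_1$, where $[U_0,V]\indep[U_1,X^*,Z]$ and $U_1$ is symmetric about zero given $[X^*,Z]$. Then $\wt U$ is symmetric about zero given $[S,Z]$.
\item Suppose $V\indep[X^*,Z]$, $\E|U|<\infty$, and $\E[U\mid V,X^*,Z]=h(V)$ for some function $h$. Then $\E[\wt U\mid S,Z]=0$.
\end{enumerate}
\end{proposition}

\noindent Part (a) with $U_1=0$ is \eqref{eq:add}, and it places no symmetry on $U$ itself. Part (a) covers the linear simulation designs of \citet{TS} other than LM--1B, which has a binary endogenous covariate. Part (b) allows arbitrary heteroskedasticity.

\subsection{Model specification}

Three outcome equations are considered:
\begin{align}
Y&=X\theta_o+U,\label{eq:lin}\\
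Y&=g(X)+U,\label{eq:np}\\
Y&=G(X,U).\label{eq:ns}
\end{align}
In \eqref{eq:lin}, the intercept is absorbed in $U$, and $X$ may contain functions of $Z$. Write $U(\theta):=Y-X\theta$. The functions $g$ and $G$ are unknown.

\subsection{Estimation}\label{sub:est}

Let $\mathbb H$ be the space of complex functions of $(t,s,\zeta)\in\R^{1+p+p_Z}$ that are square integrable under the standard normal law. It is a real Hilbert space, with the real part of the usual inner product. For vectors of elements of $\mathbb H$, $\langle\cdot,\cdot\rangle$ is the matrix of inner products. Define
\[
e_{ij}:=\exp\{\iota(S_{ij}s+Z_i\zeta)\},\qquad A_n:=\E_n[\wt X_{ij}e_{ij}],\qquad\Gamma_n:=\langle A_n,A_n\rangle.
\]
When $U$ has a variance, \eqref{eq:lin} can be estimated in closed form by
\[
\bar\theta_n:=\Gamma_n^{-1}\big\langle A_n,\E_n[\wt Y_{ij}e_{ij}]\big\rangle.
\]

A second estimator avoids moments of $U$. Let $\theta^0$ be given by the same formula, with $\wt Y_{ij}$ clipped at $\pm n^{1/3}$. Define bounded moment functions and their negative Jacobian,
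\[
m_{ij}(\theta):=\sin\big(t\wt U_{ij}(\theta)\big)e_{ij},\qquad
J_n(\theta):=\E_n\big[t\cos\big(t\wt U_{ij}(\theta)\big)\wt X_{ij}e_{ij}\big].
\]
With $\wh J:=J_n(\theta^0)$ and $\wh{\mathcal H}:=\langle\wh J,\wh J\rangle$, iterate
\begin{equation}\label{eq:iter}
\theta^{k+1}=\theta^k+\wh{\mathcal H}^{-1}\big\langle\wh J,\E_n[m_{ij}(\theta^k)]\big\rangle.
\end{equation}
The estimator $\wh\theta_n$ is the value after $\lceil\log_2n\rceil$ steps. The parameter space is all of $\R^p$.

\section{Asymptotic Theory}\label{sec:asy}

This section concerns \eqref{eq:lin}. Let $A:=\E[A_n]$, $\Gamma:=\langle A,A\rangle$, $J:=\E[J_n(\theta_o)]$ and $\mathcal H:=\langle J,J\rangle$.

\subsection{Regularity conditions}

\begin{assumption}[Regularity]\label{ass:reg}\quad
\begin{enumerate}[(a)]
\item $W_1,\dots,W_n$ are independent copies of $W$.
\item $\E\|X\|<\infty$.
\item For each $\tau\in\R^p$, almost surely, the law of $X\tau$ given $Z$ either has finite moments that determine it or has a characteristic function without real zeros.
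\end{enumerate}
\end{assumption}

\noindent Part (c) holds if, given $Z$, the vector $X$ has a moment generating function near zero or is infinitely divisible. No moment of $U$ or $Z$ is restricted, and no density is required.

\subsection{Identification}

The relevance condition is that of \citet{TS}.

\begin{assumption}[Relevance]\label{ass:rel}
For every $\tau\ne0$, $X\tau$ is not independent of $Z$.
\end{assumption}

Either of two non-nested exogeneity conditions may accompany it. Proposition~\ref{prop:swap} gives primitive conditions for each.

\begin{assumption}[Pairwise symmetry]\label{ass:sym}
$\wt U$ is symmetric about zero given $[S,Z]$.
\end{assumption}

\begin{namedassumption}{3$'$}[Pairwise mean independence]\label{ass:mean}
$\E|U|<\infty$ and $\E[\wt U\mid S,Z]=0$.
\end{namedassumption}

\begin{theorem}\label{thm:id}\quad
\begin{enumerate}[(a)]
\item Suppose Assumptions~\ref{ass:reg} and~\ref{ass:rel} hold, together with Assumption~\ref{ass:sym} or~\ref{ass:mean}. Then $\Gamma$ is positive definite, and for $\theta\ne\theta_o$ the residual $U(\theta)$ satisfies neither exogeneity condition.
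\item Suppose all coordinates of $X$ but the first are functions of $Z$, and Assumption~\ref{ass:rel} fails. If $U\indep[X,Z]$, then $U(\theta)$ satisfies \eqref{eq:add} for every $\theta$ on a line through $\theta_o$.
\end{enumerate}
\end{theorem}

\noindent The reason for part (a) is that pairing turns dependence into mean dependence: $\E[\wt X\tau\mid S,Z]$ can vanish only if $X\tau\indep Z$. By part (b), with one endogenous covariate no weaker condition on the law of $[X,Z]$ guarantees identification.

\subsection{Asymptotic normality and covariance matrix estimation}

Define $\psi_{ij}:=\mathcal H^{-1}\langle J,m_{ij}(\theta_o)\rangle$ for $\wh\theta_n$, and $\psi_{ij}:=\Gamma^{-1}\langle A,\wt U_{ij}e_{ij}\rangle$ for $\bar\theta_n$. In either case, let $\psi^{(1)}(W_i):=\E[\psi_{ij}+\psi_{ji}\mid W_i]$, with covariance matrix $\Omega$. Obtain $\wh\psi_{ij}$ by replacing $\mathcal H,J,\Gamma,A$ with $\wh{\mathcal H},\wh J,\Gamma_n,A_n$, and $\theta_o$ with the estimator. Set
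\[
\wh\psi_i:=\frac1{n-1}\sum_{j\ne i}\big(\wh\psi_{ij}+\wh\psi_{ji}\big),\qquad
\wh\Omega_n:=\frac1n\sum_{i=1}^n\wh\psi_i\wh\psi_i'.
\]

\begin{theorem}\label{thm:an}
Suppose Assumptions~\ref{ass:reg} and~\ref{ass:rel} hold.
\begin{enumerate}[(a)]
\item Under Assumption~\ref{ass:sym}, $\mathcal H$ is positive definite,
\[
\sqrt n(\wh\theta_n-\theta_o)=\frac1{\sqrt n}\sum_{i=1}^n\psi^{(1)}(W_i)+o_p(1)\xrightarrow{d}\mathcal N(0,\Omega),
\]
and $\wh\Omega_n\xrightarrow{p}\Omega$.
\item Under Assumption~\ref{ass:mean} and $\E[U^2]<\infty$, the same expansion and limits hold for $\bar\theta_n$.
\end{enumerate}
\end{theorem}

\noindent Non-singularity of the Hessian is a conclusion here. The rate is $\sqrt n$ whichever feature of the law of $X$ the instrument moves. Wald inference is valid for every linear combination of the coefficients with positive limiting variance.

\subsection{Testing the relevance condition}

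Assumptions~\ref{ass:reg}(c) and~\ref{ass:rel} enter Theorems~\ref{thm:id}(a) and~\ref{thm:an} only through the non-singularity of $\Gamma$. This matrix depends on the law of $[X,Z]$ alone. Let $\wh\Sigma_n$ be the sample covariance matrix of $X$, and let $F_n$ be $n$ times the smallest eigenvalue of $\wh\Sigma_n^{-1}\Gamma_n$. The following test is simple, though conservative.

\begin{theorem}\label{thm:test}
Suppose Assumption~\ref{ass:reg}(a) holds and $X$ has a finite non-singular covariance matrix. Let $\alpha\in(0,1)$. If $\Gamma$ is singular, then $\limsup_n\Prob(F_n>4/\alpha)\le\alpha$. Otherwise $\Prob(F_n>4/\alpha)\to1$.
\end{theorem}

\section{Non-parametric Models}\label{sec:np}

The pairwise sum is a $p$-dimensional continuous instrument even when $Z$ is binary. This section uses it to identify unknown functions of non-negative covariates on a box $\B:=[0,b]^p$. If the conditions hold for every $b$, identification extends to the whole orthant.

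\subsection{Regularity and relevance}

Let $T$ be a bounded, possibly vector-valued, function of $Z$. For a binary instrument, take $T=Z$. Define the reverse regression $r(x):=\E[T\mid X=x]$, with first component $r_1$.

\begin{assumption}[Boundary regularity]\label{ass:breg}
$X\in[0,\infty)^p$. On $\B$, it has density $f(x)=f_0(x)\prod_lx_l^{a_l-1}$, where the $a_l$ are positive integers and $f_0>0$. Both $f_0$ and $r$ belong to $C^\infty(\B)$.
\end{assumption}

\begin{assumption}[Boundary relevance]\label{ass:brel}
(a) $\partial_lr_1(0)>0$ for every $l$. (b) $r(x)\ne r(0)$ for every $x\in\B\setminus\{0\}$.
\end{assumption}

\noindent Both assumptions concern the observed law of $[X,Z]$. The second does not require $r$ to be monotone, and it allows $\E[X\mid Z]$ to be constant. The following condition on the components implies both.

\begin{assumption}[Smooth components]\label{ass:lat}
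$X=X^*+V$ with $V\indep[X^*,Z]$. The components lie in $[0,\infty)^p$ and have positive densities $f_*,f_V\in C^\infty(\B)$ on $\B$. $T$ is scalar, and $r_*(x):=\E[T\mid X^*=x]$ belongs to $C^\infty(\B)$. Moreover, $\partial_lr_*(0)>0$ for every $l$, and $r_*(x)>r_*(0)$ on $\B\setminus\{0\}$.
\end{assumption}

\noindent To see the implication, let $x\circ t$ denote the coordinatewise product. A change of variables gives $a_l=2$ and
\[
f_0(x)=\int_{[0,1]^p}f_*(x\circ t)f_V(x-x\circ t)\,dt,\qquad
r(x)f_0(x)=\int_{[0,1]^p}(r_*f_*)(x\circ t)f_V(x-x\circ t)\,dt.
\]
Hence $r(0)=r_*(0)$, $\partial_lr(0)=\partial_lr_*(0)/2$, and $r(x)>r(0)$ for $x\ne0$. Example~\ref{ex:many} satisfies Assumption~\ref{ass:lat} for every $b$.

\subsection{Identification}

In the additive model \eqref{eq:np}, say that $g\in\mathcal C$ is \emph{identified in the class} $\mathcal C$ if every $\gamma\in\mathcal C$ with
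\[
\E\big[\{\wt Y-\gamma(X)+\gamma(X^\dagger)\}\ind{S\in\B}\bigm|S,Z\big]=0
\]
differs from $g$ by a constant on $\B$.

\begin{theorem}\label{thm:np}
Consider \eqref{eq:np} under Assumptions~\ref{ass:mean} and~\ref{ass:breg}.
\begin{enumerate}[(a)]
\item For any $p$, under Assumption~\ref{ass:brel}, a continuous $g$ is identified in the class of continuous functions.
\item Let $p=1$. Suppose Assumption~\ref{ass:brel}(a) holds, and $r'(x)\ne0$ whenever $r(x)=r(0)$. Then $g\in C^\infty(\B)$ is identified in $C^\infty(\B)$.
\item Let $p=1$, and suppose $r^{(j)}(0)\ne0$ for some $j\ge1$. Then a real-analytic $g$ is identified in the class of functions that are real-analytic on $\B$.
\end{enumerate}
\end{theorem}

\begin{remark}
Suppose in part (c) that $X$ has support $[0,\infty)$, that $Z$ takes finitely many values, and that each $\Prob(Z=z\mid X=x)$ is real-analytic on $[0,\infty)$. Take $T$ to be the vector of indicators of $Z$. The condition on $r$ then says exactly that $X$ is not independent of $Z$. It is also necessary, since under $X\indep Z$ every $\gamma$ satisfies the restriction. Some regularity is indispensable: if $X=Z+V$ with $Z$ binary, any bounded function of period one can be moved between $g$ and $U$.
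\end{remark}

The next result removes additivity from the outcome equation and requires no moments. Call a \emph{structure} any collection $[G,U,X^*,V,Z]$ that satisfies \eqref{eq:add} and \eqref{eq:ns}, where $G$ is continuous and each $G(x,\cdot)$ is an increasing bijection of $\R$.

\begin{theorem}\label{thm:ns}
Let the data be generated by a structure that satisfies Assumption~\ref{ass:lat}. Suppose the density of $U$ given $V$ is positive and continuous on $\R\times\B$. If another structure, with function $\bar G$, generates the same law of $[Y,X,Z]$, then there is an increasing bijection $\phi$ of $\R$ such that
\[
\bar G(x,u)=G\big(x,\phi(u)\big)\qquad\text{for all }x\in\B,\ u\in\R.
\]
\end{theorem}

\noindent Consider a unit observed with covariates $x\in\B$ and outcome $y$. The theorem identifies the outcome $G(x',G^{-1}(x,y))$ that it would have at any other $x'\in\B$. The competing structure need not satisfy Assumption~\ref{ass:lat}, and the laws of $X^*$ and $V$ need not be identified.

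\subsection{Rate of convergence}

Return to \eqref{eq:np} with $p=1$, and write $a:=a_1$. Let $\mathcal G(\beta,L)$ be the H\"older ball on $[0,b]$. Its members have derivatives up to order $m=\lceil\beta\rceil-1$ bounded by $L$, and an $m$th derivative that is $(\beta-m)$-H\"older with constant $L$.

\begin{assumption}[Smoothness]\label{ass:smooth}
$g\in\mathcal G(\beta,L)$ with $\beta\ge a$. The function $\E[U\mid X=\cdot\,]$ and the components of $\E[UT\mid X=\cdot\,]$ belong to $\mathcal G(a,L)$. Also, $\E[U^4\mid X=x]\le L$ on $[0,b]$.
\end{assumption}

\noindent Under Assumption~\ref{ass:lat} and the conditions of Proposition~\ref{prop:swap}(b), $a=2$. The smoothness requirements then hold with $\beta=2$ and some $L$ if $g$ and $h$ have two continuous derivatives.

Let $K\in C^\infty(\R)$ be supported on $[-1,0]$, with $\int K=1$ and $\int x^jK(x)\,dx=0$ for integers $1\le j<\beta$. Put $c_n:=(\log n/n)^{1/(2\beta+1)}$ and $K_n(x):=K(x/c_n)/c_n$. Define
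\[
R_n(s;\gamma):=\frac1{n^2}\sum_{i,j}\big\{\wt Y_{ij}-\gamma(X_i)+\gamma(X_j)\big\}\,T_i\,K_n^{(a)}(s-S_{ij}).
\]
Let $\wh g_n$ minimise $\sup_{s\le b-c_n}\|R_n(s;\gamma)\|$ over $\gamma\in\mathcal G(\beta,L)$. This is a convex problem, and it involves only pairs with $S_{ij}<b$. It uses $a$, $\beta$ and $L$, but no estimate of $f$, $r$ or the laws of the components.

\begin{theorem}\label{thm:rate}
Let $p=1$, and fix a law of $[X,Z]$ that satisfies Assumptions~\ref{ass:breg} and~\ref{ass:brel}. Let $\mathcal P$ be the set of models \eqref{eq:np} with this law that satisfy Assumptions~\ref{ass:reg}(a), \ref{ass:mean} and~\ref{ass:smooth}. For $0<x_0<x_1<b$, define the loss
\[
\ell(\gamma,g):=\sup_{x,x'\in[x_0,x_1]}\big|\{\gamma(x)-\gamma(x')\}-\{g(x)-g(x')\}\big|.
\]
Then, uniformly over $\mathcal P$,
\[
\ell(\wh g_n,g)=\mathcal O_p(\epsilon_n),\qquad\epsilon_n:=(\log n/n)^{\beta/(2\beta+1)}.
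\]
The rate is optimal: $\liminf_n\inf_{\check g}\sup_{\mathcal P}\Prob\big(\ell(\check g,g)\ge c\,\epsilon_n\big)>0$ for some $c>0$, where the infimum is over all estimators.
\end{theorem}

\noindent This is the rate of \citet{Stone} for regression on an exogenous covariate. In Example~\ref{ex:many} with $p=1$, it is attained with a binary instrument whose conventional first stage is exactly zero.

\section{Conclusion}\label{sec:con}

With an additive first stage, the sum of two observations' covariates is an instrument for their differenced equation. Under Assumption~\ref{ass:reg}, this makes dependence a sufficient relevance condition for linear models, with $\sqrt n$ inference and no moments of the disturbance. Under the boundary conditions of Section~\ref{sec:np}, one binary instrument also identifies additive and non-separable models in any dimension. The smooth scalar additive model is estimable at the exogenous rate.

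Several questions remain. The linear estimators are not claimed to be efficient, and their finite-sample behaviour is not studied here. Non-parametric rates for $p\ge2$ or for \eqref{eq:ns} are left open, as is non-parametric identification when the support of $X$ has no boundary.

\newpage
\appendix
\begin{center}\LARGE\bf Appendix\end{center}

\section{Proofs of Proposition~\ref{prop:swap} and Theorem~\ref{thm:id}}

\begin{proof}[Proof of Proposition~\ref{prop:swap}]
For (a), exchange $[U_0,V]$ with $[U_0^\dagger,V^\dagger]$, and reverse the signs of $U_1$ and $U_1^\dagger$. This preserves the joint law of the two observations, fixes $[S,Z]$, and maps $\wt U$ to $-\wt U$.

For (b), let $\chi$ be bounded and measurable. Then $\E[\wt U\chi(S,Z)]=\E[\{h(V)-h(V^\dagger)\}\chi(S,Z)]$. Exchanging $V$ and $V^\dagger$ shows that this equals its own negative.
\end{proof}

\begin{lemma}\label{lem:rank}
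Under Assumptions~\ref{ass:reg} and~\ref{ass:rel}, $A\tau\ne0$ for every $\tau\ne0$.
\end{lemma}

\begin{proof}
Suppose $A\tau=0$ in $\mathbb H$. As $A\tau$ is continuous in $(s,\zeta)$, it vanishes everywhere. Uniqueness of Fourier transforms gives $\E[\wt X\tau\mid S,Z]=0$.

Let $\varphi$ be the characteristic function of $X\tau$, and $\varphi_z$ that of $X\tau$ given $Z=z$. Both are continuously differentiable, for almost every $z$. The identity $\E[\wt X\tau\exp(\iota tS\tau)\mid Z]=0$ reads
\[
\varphi_z'(t)\varphi(t)=\varphi_z(t)\varphi'(t).
\]
For almost every $z$, it holds at all rational $t$, and hence at all $t$. Therefore $\varphi/\varphi_z=1$ on the largest interval around zero on which $\varphi_z\ne0$.

If $\varphi_z$ has no zeros, the two laws coincide. Otherwise the conditional law has finite moments that determine it. Then $\varphi$ is infinitely differentiable near zero, so the marginal law has finite moments, equal to the conditional ones. Again the laws coincide. Thus $X\tau\indep Z$, and $\tau=0$.
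\end{proof}

The next lemma is a truncation argument in the spirit of \citet{Simons}.

\begin{lemma}\label{lem:clip}
Under Assumptions~\ref{ass:reg}(a), \ref{ass:reg}(b) and~\ref{ass:sym}, $\E\big[[\wt U_{12}+\wt X_{12}\tau]_M\,e_{12}\big]\to A\tau$ in $\mathbb H$ as $M\to\infty$, for every $\tau$.
\end{lemma}

\begin{proof}
By symmetry, $\E\big[[\wt U_{12}]_Me_{12}\big]=0$. The distance to $A\tau$ is therefore at most $\E\big|[\wt U+\wt X\tau]_M-[\wt U]_M-\wt X\tau\big|$. The integrand tends to zero and is bounded by $2|\wt X\tau|$.
\end{proof}

\paragraph{Conclusion:} Lemma~\ref{lem:rank} shows that $\Gamma$ is positive definite. Suppose $U(\theta)$ satisfies one of the exogeneity conditions. Put $\tau=\theta_o-\theta$, so that $\wt U(\theta)=\wt U+\wt X\tau$.

If both $U$ and $U(\theta)$ satisfy Assumption~\ref{ass:sym}, the expectation in Lemma~\ref{lem:clip} is zero for every $M$, so $A\tau=0$. Otherwise one of them is integrable, and hence both are. Both then satisfy Assumption~\ref{ass:mean}, and subtraction gives $A\tau=0$. In either case $\tau=0$, which proves (a).

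For (b), let $X\tau\indep Z$ with $\tau\ne0$. If $\tau_1=0$, then $X\tau$ is a function of $Z$ and hence constant; take $V=0$. If $\tau_1\ne0$, take $V=[X\tau/\tau_1,0,\dots,0]$, so that $X^*=X-V$ is a function of $Z$. In both cases $[U-\lambda X\tau,V]\indep[X^*,Z]$ for every $\lambda\in\R$.\qed

\section{Proofs of Theorems~\ref{thm:an} and~\ref{thm:test}}

Two results of \citet{Hoeffding} for a square-integrable kernel $k_{ij}=k(W_i,W_j)$ are used. First, for a finite-dimensional kernel with mean zero,
\begin{equation}\label{eq:proj}
\sqrt n\,\E_n[k_{ij}]=\frac1{\sqrt n}\sum_{i=1}^n\E[k_{ij}+k_{ji}\mid W_i]+o_p(1).
\end{equation}
Second,
\begin{equation}\label{eq:var}
\E\big\|\E_n[k_{ij}]-\E[k_{12}]\big\|^2\le\frac2n\,\E\|k_{12}\|^2.
\end{equation}
Summing over an orthonormal basis extends \eqref{eq:var} to $\mathbb H$-valued kernels. By truncation, $\E_n[k_{ij}]\to\E[k_{12}]$ in probability whenever $\E\|k_{12}\|<\infty$. In particular, $A_n$, $\Gamma_n$ and $J_n(\theta_o)$ converge in probability to $A$, $\Gamma$ and $J$.

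\begin{lemma}\label{lem:pilot}
Under the conditions of Theorem~\ref{thm:an}(a), $\theta^0\xrightarrow{p}\theta_o$ and $\mathcal H$ is positive definite. For any $\eta_n\to0$, $\sup_{\|\theta-\theta_o\|\le\eta_n}\|J_n(\theta)-J\|=o_p(1)$.
\end{lemma}

\begin{proof}
By \eqref{eq:var}, $\E_n\big[[\wt Y_{ij}]_{n^{1/3}}e_{ij}\big]$ is within $\mathcal O_p(n^{-1/6})$ of its mean. The mean tends to $A\theta_o$ by Lemma~\ref{lem:clip}. Hence $\theta^0\xrightarrow{p}\theta_o$.

If $J\tau=0$, then by continuity $\E[\cos(t\wt U_{12})\wt X_{12}\tau\,e_{12}]=0$ for all $t\ne0$, $s$ and $\zeta$. Letting $t\to0$ gives $A\tau=0$, so $\tau=0$.

Finally,
\[
\sup_{\|\theta-\theta_o\|\le\eta_n}\|J_n(\theta)-J_n(\theta_o)\|\le C\,\E_n\big[\|\wt X_{ij}\|\min\{1,\eta_n\|\wt X_{ij}\|\}\big].
\]
The expectation of the right side tends to zero by dominated convergence.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:an}]
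\textbf{Part (a):} Choose $\eta_n\to0$ with $\sqrt n\eta_n\to\infty$ and $\Prob(\|\theta^0-\theta_o\|\le\eta_n)\to1$. By Lemma~\ref{lem:pilot}, $\wh J\xrightarrow{p}J$. The kernel $m_{ij}(\theta_o)$ is bounded, and it has mean zero by Assumption~\ref{ass:sym}. So \eqref{eq:var} gives
\[
\xi_n:=\wh{\mathcal H}^{-1}\big\langle\wh J,\E_n[m_{ij}(\theta_o)]\big\rangle=\E_n[\psi_{ij}]+o_p(n^{-1/2})=\mathcal O_p(n^{-1/2}).
\]
The map in \eqref{eq:iter} sends $\theta_o$ to $\theta_o+\xi_n$, and its derivative is $\mathrm I-\wh{\mathcal H}^{-1}\langle\wh J,J_n(\theta)\rangle$. Let $\lambda_n$ be the supremum of the norm of this derivative on the ball of radius $\eta_n$ around $\theta_o$. Then $\lambda_n=o_p(1)$, and for $\theta^k$ in the ball,
\[
\|\theta^{k+1}-\theta_o-\xi_n\|\le\lambda_n\|\theta^k-\theta_o\|.
\]
With probability tending to one, $\theta^0$ is in the ball, $\lambda_n\le1/2$ and $\|\xi_n\|\le\eta_n/2$. The iterates then stay in the ball, and $\|\theta^k-\theta_o\|\le2^{-k}\eta_n+2\|\xi_n\|$. At $k=\lceil\log_2n\rceil-1$ this is $\mathcal O_p(n^{-1/2})$. One more step gives $\wh\theta_n-\theta_o=\xi_n+o_p(n^{-1/2})$. Now apply \eqref{eq:proj} and the central limit theorem.

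\textbf{Part (b):} Here $\bar\theta_n-\theta_o=\Gamma_n^{-1}\langle A_n,\E_n[\wt U_{ij}e_{ij}]\rangle$. The kernel $\wt U_{ij}e_{ij}$ is centred and square integrable. Hence $\bar\theta_n-\theta_o=\E_n[\psi_{ij}]+o_p(n^{-1/2})$, and \eqref{eq:proj} applies again.

\textbf{Covariance matrix:} In part (a),
\[
\E_n\|\wh\psi_{ij}-\psi_{ij}\|^2\le o_p(1)+\mathcal O_p(1)\,\E_n\big[\min\{1,\|\wt X_{ij}\|^2\|\wh\theta_n-\theta_o\|^2\}\big]=o_p(1).
\]
In part (b), the bound is $o_p(1)\E_n[\wt U_{ij}^2]+\mathcal O_p(n^{-1})\E_n\|\wt X_{ij}\|^2$. This is also $o_p(1)$, because $\E\|X\|<\infty$ implies $\max_i\|X_i\|=o_p(n)$.

Given $W_i$, the average $(n-1)^{-1}\sum_{j\ne i}(\psi_{ij}+\psi_{ji})$ has independent terms with mean $\psi^{(1)}(W_i)$. Its mean squared error is thus $\mathcal O(n^{-1})$. Together with Jensen's inequality, these bounds give $n^{-1}\sum_i\|\wh\psi_i-\psi^{(1)}(W_i)\|^2=o_p(1)$. The Cauchy--Schwarz inequality and the law of large numbers finish the proof.
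\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:test}]
Note that $F_n=n\min_{\tau\ne0}\|A_n\tau\|^2/\tau'\wh\Sigma_n\tau$. If $A\tau=0$ for some $\tau\ne0$, then \eqref{eq:var} gives $n\E\|A_n\tau\|^2\le4\,\mathrm{var}[X\tau]$. Markov's inequality and the consistency of $\wh\Sigma_n$ yield the first claim. If $\Gamma$ is non-singular, $F_n/n$ converges in probability to a positive constant.
\end{proof}

\section{Proofs of Theorems~\ref{thm:np} and~\ref{thm:ns}}\label{app:np}

From now on, replace $T$ by $T-r(0)$, so that $r(0)=0$. Write $|x|:=\sum_lx_l$ on the orthant, and let $\delta_0$ be the unit mass at the origin.

Functions and measures on $\B$ are extended by zero outside the orthant, and are regarded as distributions on $(-\infty,b)^p$. Convolution of such distributions is well defined, associative and commutative. The operator $D:=\prod_l\partial_l^{a_l}$ is injective on them, since convolution with $\prod_lx_l^{a_l-1}/(a_l-1)!$ inverts it.

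For $I\subset\{1,\dots,p\}$, the \emph{face} $I$ is $\{y\in\B:y_l=0\text{ for }l\notin I\}$. Let $\mathcal A$ be the set of signed measures that are sums, over all faces, of a measure with a continuous density on that face. The empty face carries a multiple of $\delta_0$, called the atom. The face $\{l\}$ is the $l$th axis. The convolution of continuous densities on faces $I$ and $I'$ is a continuous density on $I\cup I'$, so $\mathcal A$ is an algebra. For $\rho\in\mathcal A$ and continuous $k$, the function $(\rho*k)(x)=\int_{[0,x]}k(x-y)\rho(dy)$ is continuous on $\B$.

\begin{lemma}\label{lem:div}
Under Assumption~\ref{ass:breg}, $Df$ has a convolution inverse in $\mathcal A$. There is a vector $\rho$ of atomless elements of $\mathcal A$ such that
\[
rf=\rho*f\quad\text{on }\B.
\]
The density of $\rho$ on the $l$th axis equals $a_l\,\partial_lr(0)$ at the origin. If $p=1$, the density of $\rho$ belongs to $C^\infty(\B)$.
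\end{lemma}

\begin{proof}
For a smooth function $v$ of one variable,
\begin{equation}\label{eq:jump}
\partial^a\big(v\,x^{a-1}\ind{x\ge0}\big)=(a-1)!\,v(0)\,\delta_0+(v\,x^{a-1})^{(a)}\,dx.
\end{equation}
The density on the right equals $a!\,v'(0)$ at zero. Apply this in each coordinate, and put $\kappa:=f_0(0)\prod_l(a_l-1)!$. Then $Df=\kappa(\delta_0-N)$, with $N\in\mathcal A$ atomless. Similarly, the components of $D(rf)$ are atomless elements of $\mathcal A$, and its density on the $l$th axis is $\kappa a_l\partial_lr(0)$ at the origin.

Let $\lambda_l$ be Lebesgue measure on the $l$th axis. With products denoting convolution, $|N|\le C\{\prod_l(\delta_0+\lambda_l)-\delta_0\}$. Hence $\sum_k|N|^{*k}$ is dominated by the power series of
\[
z\mapsto\Big[1-C\Big\{\prod_l(1+z_l)-1\Big\}\Big]^{-1},
\]
evaluated at $z_l=\lambda_l$. This function is analytic at zero, so its coefficients grow at most geometrically. The monomial $\prod_l\lambda_l^{*m_l}$ has density $\prod_{l:m_l>0}y_l^{m_l-1}/(m_l-1)!$ on the corresponding face. The densities of $\sum_kN^{*k}$ therefore converge uniformly on each face. Thus $(Df)^{-1}=\kappa^{-1}\sum_{k\ge0}N^{*k}$ belongs to $\mathcal A$.

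Set $\rho:=(Df)^{-1}*D(rf)$. Then $D(\rho*f)=D(rf)$, so $\rho*f=rf$. A convolution of two atomless elements of $\mathcal A$ has axis densities that vanish at the origin. This gives the stated value.

For $p=1$, $\kappa\rho=(rf)^{(a)}-f^{(a)}*\rho$, with ordinary derivatives on $[0,b]$. The convolution has one more continuous derivative than $\rho$, so $\rho$ is smooth by induction.
\end{proof}

\begin{lemma}\label{lem:pair}
Suppose Assumption~\ref{ass:breg} holds. Let $\xi$ be a random variable that is bounded on $\{X\in\B\}$. Suppose the measures $\E[\xi;X\in dx]$ and $\E[\xi T;X\in dx]$ have continuous densities $k$ and $k_T$ on $\B$. Then $\E[\wt\xi\,T;S\in ds]$ has density $f*(k_T-\rho*k)$ on $\B$. In particular, $\E[\wt\xi\,\ind{S\in\B}\mid S,Z]=0$ implies $k_T=\rho*k$ on $\B$.
\end{lemma}

\begin{proof}
If $S\in\B$, then $X$ and $X^\dagger$ both lie in $\B$. By independence of the two observations, the density is $k_T*f-(rf)*k$. Substitute $rf=\rho*f$. For the last claim, apply $D$, convolve with $(Df)^{-1}$, and use continuity.
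\end{proof}

The measure $\rho$ is signed, but near the origin its positive part dominates. This gives a maximum principle. Let $\rho_1$ be the first component of $\rho$.

\begin{lemma}\label{lem:max}
Suppose Assumptions~\ref{ass:breg} and~\ref{ass:brel}(a) hold. Let $w$ be continuous on $\B$. Let $\chi(x,y)$ be measurable in $y$ and bounded between two positive constants. Suppose that for every $x\in(0,b]^p$,
\[
\int_{[0,x]}\{w(x)-w(x-y)\}\,\chi(x,y)f(x-y)\,\rho_1(dy)=0.
\]
Then $w$ is constant on $[0,\eta]^p$ for some $\eta>0$.
\end{lemma}

\begin{proof}
Assume without loss of generality that $w(0)=0$. Define the signed measure $\mu_x(dy):=\chi(x,y)f(x-y)\rho_1(dy)/f(x)$ on $[0,x]$, and let $m_x$ be its total mass.

The ratio $f(x-y)/f(x)$ lies between two positive multiples of $\prod_l(1-y_l/x_l)^{a_l-1}$. By Lemma~\ref{lem:div}, the axis densities of $\rho_1$ are bounded below by a positive constant near the origin. Hence there are constants $0<c_1<C_1$ such that the following hold for all small $x$ with positive coordinates.
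\begin{enumerate}[(i)]
\item The part of $\mu_x$ on the axes is a positive measure, with mass between $c_1|x|$ and $C_1|x|$. The integral of $|y|$ against it is at least $c_1|x|^2$.
\item The rest of $\mu_x$ lies on faces of dimension at least two, and has total variation at most $C_1|x|^2$.
\end{enumerate}
For small $x$, it follows that $0<m_x\le2C_1|x|$. Also, $|\mu_x|$ has mass at most $m_x+2C_1|x|^2$.

Put $\Lambda:=5C_1/c_1$ and $v(x):=1+\Lambda|x|$. Choose $\eta$ so small that these bounds hold on $(0,\eta]^p$ and $v\le2$ there. Let $M:=\max_{[0,\eta]^p}|w|/v$. The hypothesis reads $m_xw(x)=\int w(x-y)\,\mu_x(dy)$, and $v(x-y)=v(x)-\Lambda|y|$. Therefore
\[
m_x|w(x)|\le M\big\{v(x)(m_x+2C_1|x|^2)-\Lambda c_1|x|^2\big\}\le M\big\{v(x)m_x-C_1|x|^2\big\}.
\]
Thus $|w(x)|\le M\{v(x)-|x|/2\}$ on $(0,\eta]^p$, and by continuity on $[0,\eta]^p$. If $M>0$, the maximum of $|w|/v$ can be attained only at the origin, where $w=0$. Hence $M=0$.
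\end{proof}

\begin{lemma}\label{lem:prop}
Let $|\rho|$ be the sum of the total variation measures of the components of $\rho$. If $\nu$ is continuous and $|\nu|\le C\,|\rho|*|\nu|$ on $\B$, then $\nu=0$.
\end{lemma}

\begin{proof}
Let $M:=\max_\B e^{-\lambda|x|}|\nu(x)|$. Then $M\le CM\int e^{-\lambda|y|}\,|\rho|(dy)$. The integral tends to zero as $\lambda\to\infty$, because $\rho$ has no atom. So $M=0$ for large $\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:np}]
Let $\Delta:=\gamma-g$, normalised so that $\Delta(0)=0$, and let $\nu:=\Delta f$. Subtracting the restrictions for $g$ and $\gamma$ gives
\begin{equation}\label{eq:null}
\E\big[\{\Delta(X)-\Delta(X^\dagger)\}\ind{S\in\B}\bigm|S,Z\big]=0.
\end{equation}
Lemma~\ref{lem:pair} with $\xi=\Delta(X)$ yields $r\nu=\rho*\nu$. Since $rf=\rho*f$, the equation in Lemma~\ref{lem:max} holds with $w=\Delta$ and $\chi=1$. In parts (a) and (b), it follows that $\nu=0$ on some $[0,\eta]^p$.

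\textbf{Part (a):} On the rest of $\B$, $\|r\|$ is bounded away from zero. Hence $|\nu|\le C|\rho|*|\nu|$ on all of $\B$, and Lemma~\ref{lem:prop} gives $\nu=0$. By continuity, $\Delta=0$.

\textbf{Part (b):} Let $[0,\bar x]$ be the largest initial interval on which $\nu=0$, and suppose $\bar x<b$. Either $r(\bar x)\ne0$ or $r'(\bar x)\ne0$. In both cases $\|r(x)\|\ge(x-\bar x)/C$ for $x$ slightly above $\bar x$. The density of $\rho$ is bounded, so $\Psi(x):=\int_{\bar x}^x|\nu|$ satisfies $(x-\bar x)\Psi'(x)\le C\Psi(x)$ there. Thus $\Psi(x)/(x-\bar x)^C$ is non-increasing. It tends to zero as $x\downarrow\bar x$, because all derivatives of $\nu$ vanish at $\bar x$. So $\Psi=0$ slightly beyond $\bar x$, a contradiction.

\textbf{Part (c):} Suppose $\Delta$ is not constant. Then $\Delta$ and some component $r_k$ of $r$ each have a non-zero derivative of positive order at zero. Both are therefore strictly monotone on some $[0,\eta]$. Multiply \eqref{eq:null} by $T_k\ind{S\le\eta}$, take expectations, and symmetrise. This gives
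\[
\E\big[\{\Delta(X)-\Delta(X^\dagger)\}\{r_k(X)-r_k(X^\dagger)\}\ind{S\le\eta}\big]=0.
\]
The integrand has one sign and is non-zero with positive probability, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ns}]
The normalisation $r(0)=0$ gives $r_*\ge0$ on $\B$. Let $F_{U|V}$ be the conditional distribution function of $U$, and define the continuous functions
\begin{align*}
F(u,x)&:=\int_{[0,x]}F_{U|V}(u\mid v)f_V(v)f_*(x-v)\,dv,\\
F_T(u,x)&:=\int_{[0,x]}F_{U|V}(u\mid v)f_V(v)(r_*f_*)(x-v)\,dv.
\end{align*}
These are the densities $k$ and $k_T$ for $\xi=\ind{U\le u}$. By \eqref{eq:add}, Proposition~\ref{prop:swap}(b) applies with $\xi$ in place of $U$. Lemma~\ref{lem:pair} then gives
\begin{equation}\label{eq:true}
F_T(u,x)=\int_{[0,x]}F(u,x-y)\,\rho(dy)\qquad\text{for all }u\in\R,\ x\in\B.
\end{equation}

Fix $\bar u\in\R$, and define $w(x)$ by $G(x,w(x))=\bar G(x,\bar u)$. It is continuous, because $G$ and $\bar G$ are continuous and $G(x,\cdot)$ is strictly increasing. Consider the observable variable $\xi=\ind{Y\le\bar G(X,\bar u)}$. In the competing structure it is a function of the disturbance, so $\E[\wt\xi\mid S,Z]=0$ by Proposition~\ref{prop:swap}(b). In the true structure it equals $\ind{U\le w(X)}$, with $k(x)=F(w(x),x)$ and $k_T(x)=F_T(w(x),x)$. Hence
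\begin{equation}\label{eq:rival}
F_T(w(x),x)=\int_{[0,x]}F\big(w(x-y),x-y\big)\,\rho(dy)\qquad\text{for all }x\in\B.
\end{equation}

On the compact set $w(\B)\times\B$, the density of $U$ given $V$ lies in $[1/C,C]$. For $u$ in the interval $w(\B)$, it follows that
\begin{equation}\label{eq:bounds}
f(x)/C\le\partial_uF(u,x)\le Cf(x),\qquad\partial_uF_T(u,x)\ge r(x)f(x)/C.
\end{equation}
Subtract \eqref{eq:rival} from \eqref{eq:true} evaluated at $u=w(x)$. By \eqref{eq:bounds}, the result is the equation in Lemma~\ref{lem:max}, with $1/C\le\chi\le C$. So $w=w(0)$ on some $[0,\eta]^p$.

Next, subtract \eqref{eq:true} evaluated at $u=w(0)$ from \eqref{eq:rival}. With $\nu:=\{w-w(0)\}f$, the bounds \eqref{eq:bounds} give $r|\nu|\le C^2|\rho|*|\nu|$. Now $\nu=0$ on $[0,\eta]^p$, and $r$ is bounded away from zero on the rest of $\B$. Lemma~\ref{lem:prop} gives $\nu=0$, so $w$ is constant on $\B$. The theorem follows with $\phi(\bar u):=w(0)=G^{-1}(0,\bar G(0,\bar u))$.
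\end{proof}

\section{Proof of Theorem~\ref{thm:rate}}

The conventions of Appendix~\ref{app:np} remain in force. Centring $T$ does not change $R_n$, because the term in braces is antisymmetric in $(i,j)$. It changes Assumption~\ref{ass:smooth} only through the constant for $\E[UT\mid X]$. For continuous $\Delta$, define
\[
\mathcal E_\Delta:=r\Delta f-\rho*(\Delta f).
\]
By Lemma~\ref{lem:div}, $\mathcal E_\Delta$ is unchanged when a constant is added to $\Delta$.

\begin{lemma}\label{lem:stab}
For every continuous $\Delta$ and $b'\in[b/2,b]$, there is a constant $\Delta_0$ such that
\[
\sup_{[0,b']}\ \|r\|\,f\,|\Delta-\Delta_0|\le C\sup_{[0,b']}\|\mathcal E_\Delta\|.
\]
Here $C$ depends only on $f$, $r$ and $b$.
\end{lemma}

\begin{proof}
Let $\epsilon$ be the supremum on the right. Identify $\rho$ with its smooth density, and recall that $\rho_1(0)=ar_1'(0)>0$. Fix $\eta\in(0,b/2]$ with $\eta\sup|\rho_1'|\le\rho_1(0)/2$. Choose $\Delta_0$ so that $\Phi(x):=\int_0^x(\Delta-\Delta_0)f$ vanishes at $\eta$. Integration by parts gives
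\begin{equation}\label{eq:ode}
r\Phi'=\mathcal E_\Delta+\rho(0)\Phi+\rho'*\Phi.
\end{equation}
Let $M:=\max_{[0,\eta]}|\Phi|$. Since $\Phi(0)=\Phi(\eta)=0$, this maximum is attained at an interior point, where $\Phi'=0$. The first component of \eqref{eq:ode} there gives $\rho_1(0)M\le\epsilon+\rho_1(0)M/2$. So $M\le C\epsilon$.

On $[\eta,b']$, $\|r\|$ is bounded away from zero. Hence $|\Phi'(x)|\le C(\epsilon+\max_{[0,x]}|\Phi|)$ there. Gronwall's inequality yields $\max_{[0,b']}|\Phi|\le C\epsilon$. Insert this bound in the right side of \eqref{eq:ode}.
\end{proof}

Define $R(s;\gamma):=\E\big[\{\wt Y-\gamma(X)+\gamma(X^\dagger)\}\,T\,K_n^{(a)}(s-S)\big]$, and note that $\epsilon_n=c_n^\beta$. All stochastic orders below are uniform over $\mathcal P$.

\begin{lemma}\label{lem:dev}
$\sup_{\gamma\in\mathcal G(\beta,L)}\sup_{s\le b-c_n}\|R_n(s;\gamma)-R(s;\gamma)\|=\mathcal O_p(\epsilon_n)$.
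\end{lemma}

\begin{proof}
It suffices to treat one component of $T$. For a variable $\xi$, let $P^\xi(dx):=\E[\xi;X\in dx]$ on $[0,b]$. Let $P_n^\xi$ be its empirical counterpart, and put $\alpha^\xi:=P_n^\xi-P^\xi$. Let $\omega(\xi)$ be the supremum of $|\alpha^\xi(I)|$ over intervals $I$ of length at most $c_n$.

\textbf{Step 1:} $\omega(\xi)=\mathcal O_p(c_n\epsilon_n)$ for $\xi\in\{1,T,U,UT\}$. By splitting $\xi$, assume it is non-negative, and truncate it at $n^{0.3}$. By the fourth-moment bound, truncation affects some observation with $X_i\le b$ with probability $\mathcal O(n^{-0.2})$. It changes $P^\xi(I)$ by $\mathcal O(n^{-0.9})$.

Apply Bernstein's inequality to the $\mathcal O(n^2)$ intervals of length at most $2c_n$ with endpoints on a grid of mesh $1/n$. Each summand has variance $\mathcal O(c_n)$. The largest deviation is therefore
\[
\mathcal O_p\big(\sqrt{c_n\log n/n}+n^{-0.7}\log n\big).
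\]
Bracketing any other interval between two grid intervals adds $\mathcal O(n^{-1})$. Since $\beta\ge1$, one has $\sqrt{c_n\log n/n}=c_n\epsilon_n\ge n^{-2/3}$ for large $n$, which dominates the other terms.

\textbf{Step 2:} For a Lipschitz function $v$ and an interval $I$ of length at most $c_n$, integration by parts gives
\begin{equation}\label{eq:parts}
\Big|\int_Iv\,d\alpha^\xi\Big|\le\omega(\xi)\big(\|v\|_\infty+c_n\|v'\|_\infty\big).
\end{equation}
Let $e:=Y-\gamma(X)=U-(\gamma-g)(X)$. The function $\gamma-g$ is bounded and Lipschitz, uniformly in $\gamma$. By \eqref{eq:parts}, Step 1 extends to $\xi\in\{e,eT\}$, uniformly in $\gamma$. Applying \eqref{eq:parts} to the kernel then gives, for each fixed $j\ge0$,
\begin{equation}\label{eq:ker}
\|K_n^{(j)}*\alpha^\xi\|_\infty=\mathcal O_p(\epsilon_nc_n^{-j}),\qquad\xi\in\{1,T,e,eT\}.
\end{equation}

\textbf{Step 3:} For $s\le b-c_n$,
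\[
R_n(\cdot\,;\gamma)=K_n^{(a)}*\big(P_n^{eT}*P_n^1-P_n^T*P_n^e\big).
\]
The same formula with population measures gives $R$. So $R_n-R$ is a signed sum of four terms of the form $(K_n*\alpha^\xi)*DP^{\xi'}$ and two of the form $(K_n^{(a)}*\alpha^\xi)*\alpha^{\xi'}$.

Each $P^{\xi'}$ has density $v(x)x^{a-1}$ with $v\in\mathcal G(a,C)$, by Assumption~\ref{ass:smooth} and $\beta\ge a$. Formula \eqref{eq:jump} remains valid for such $v$, so $DP^{\xi'}$ has bounded total variation on $[0,b)$. By \eqref{eq:ker}, the first four terms are $\mathcal O_p(\epsilon_n)$.

For the other two, split $[0,b]$ into $\mathcal O(c_n^{-1})$ intervals of length at most $c_n$, and use \eqref{eq:parts} and \eqref{eq:ker}. The resulting bound is
\[
\mathcal O(c_n^{-1})\cdot\mathcal O_p(c_n\epsilon_n)\cdot\mathcal O_p(\epsilon_nc_n^{-a})=\mathcal O_p(\epsilon_nc_n^{\beta-a})=\mathcal O_p(\epsilon_n).\qedhere
\]
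\end{proof}

\paragraph{Upper bound:} Assumption~\ref{ass:mean} gives $R(\cdot\,;g)=0$. The definition of $\wh g_n$ and Lemma~\ref{lem:dev} then imply $\sup_{s\le b-c_n}\|R(s;\wh g_n)\|=\mathcal O_p(\epsilon_n)$. Put $\Delta:=\wh g_n-g$. By Lemma~\ref{lem:pair},
\[
R(\cdot\,;\wh g_n)=-K_n^{(a)}*f*\mathcal E_\Delta=-Df*(K_n*\mathcal E_\Delta)\quad\text{on }(-\infty,b-c_n].
\]
Both sides vanish below $-c_n$, so only lags in $[0,b)$ are involved. Convolving with the finite measure $(Df)^{-1}$ gives $\sup_{s\le b-c_n}\|(K_n*\mathcal E_\Delta)(s)\|=\mathcal O_p(\epsilon_n)$.

As $r$, $f$ and $\rho$ are smooth, the components of $\mathcal E_\Delta$ lie in $\mathcal G(\beta,C)$. For $s\in[0,b-c_n]$, the kernel uses only values on $[s,s+c_n]\subset[0,b]$. Taylor's theorem and the moment conditions on $K$ give $\|K_n*\mathcal E_\Delta-\mathcal E_\Delta\|\le Cc_n^\beta$ there. Hence $\sup_{[0,b-c_n]}\|\mathcal E_\Delta\|=\mathcal O_p(\epsilon_n)$. Finally, $\|r\|f$ is bounded away from zero on $[x_0,x_1]$, so Lemma~\ref{lem:stab} gives $\ell(\wh g_n,g)=\mathcal O_p(\epsilon_n)$.

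\paragraph{Lower bound:} The set $\mathcal P$ contains the models with $U\sim\mathcal N(0,\sigma^2)$ independent of $[X,Z]$, where $3\sigma^4\le L$. Take $g_0=0$ and $M\asymp c_n^{-1}$ smooth bumps $g_1,\dots,g_M$ of width $c_n$ and height $\kappa c_n^\beta$, with disjoint supports inside $(x_0,x_1)$. For small $\kappa>0$ they belong to $\mathcal G(\beta,L)$. Any two of $g_0,\dots,g_M$ are at least $\kappa\epsilon_n$ apart in $\ell$.

The Kullback--Leibler divergence of the sample under $g_m$ from that under $g_0$ is at most $C\kappa^2nc_n^{2\beta+1}=C\kappa^2\log n$. For small $\kappa$ and large $n$, this is below $(\log M)/10$. Under these two conditions, \citet[Theorem~2.5]{Tsybakov} states that every estimator has loss at least $\kappa\epsilon_n/2$, with probability bounded away from zero, under one of the $g_m$.\qed

\begin{thebibliography}{99}\small

\bibitem[Bierens(1982)]{Bierens} Bierens, H.~J. (1982). Consistent model specification tests. \emph{Journal of Econometrics} 20, 105--134.

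\bibitem[Brown and Wegkamp(2002)]{BW} Brown, D.~J. and M.~H. Wegkamp (2002). Weighted minimum mean-square distance from independence estimation. \emph{Econometrica} 70, 2035--2051.

\bibitem[Carrasco and Florens(2000)]{CF} Carrasco, M. and J.-P. Florens (2000). Generalization of GMM to a continuum of moment conditions. \emph{Econometric Theory} 16, 797--834.

\bibitem[Centorrino et~al.(2019)]{CFF} Centorrino, S., F.~F\`eve and J.-P. Florens (2019). Nonparametric instrumental regressions with (potentially discrete) instruments independent of the error term. arXiv:1905.07812.

\bibitem[Cherodian and Tchuente(2026)]{CT} Cherodian, R. and G.~Tchuente (2026). Distributional instruments: Identification and estimation with quantile least squares. arXiv:2601.16865.

\bibitem[D'Haultf{\oe}uille and F\'evrier(2015)]{DF} D'Haultf{\oe}uille, X. and P.~F\'evrier (2015). Identification of nonseparable triangular models with discrete instruments. \emph{Econometrica} 83, 1199--1210.

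\bibitem[Dunker et~al.(2014)]{DFHJM} Dunker, F., J.-P. Florens, T.~Hohage, J.~Johannes and E.~Mammen (2014). Iterative estimation of solutions to noisy nonlinear operator equations in nonparametric instrumental regression. \emph{Journal of Econometrics} 178, 444--455.

\bibitem[Goyal et~al.(2014)]{GVX} Goyal, N., S.~Vempala and Y.~Xiao (2014). Fourier PCA and robust tensor decomposition. \emph{Proceedings of the 46th ACM Symposium on Theory of Computing}.

\bibitem[Gripenberg et~al.(1990)]{GLS} Gripenberg, G., S.-O. Londen and O.~Staffans (1990). \emph{Volterra Integral and Functional Equations}. Cambridge University Press.

\bibitem[Gunsilius(2026)]{Gunsilius} Gunsilius, F. (2026). A condition for the identification of multivariate models with binary instruments, with corrigendum and addendum. arXiv:2607.01429.

\bibitem[Hall and Horowitz(2005)]{HH} Hall, P. and J.~L. Horowitz (2005). Nonparametric methods for inference in the presence of instrumental variables. \emph{Annals of Statistics} 33, 2904--2929.

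\bibitem[Hoeffding(1948)]{Hoeffding} Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. \emph{Annals of Mathematical Statistics} 19, 293--325.

\bibitem[Honor\'e and Powell(1994)]{HP} Honor\'e, B.~E. and J.~L. Powell (1994). Pairwise difference estimators of censored and truncated regression models. \emph{Journal of Econometrics} 64, 241--278.

\bibitem[Kivva et~al.(2025)]{KASK} Kivva, Y., S.~Akbari, S.~Salehkaleybar and N.~Kiyavash (2025). Causal effect identification in heterogeneous environments from higher-order moments. arXiv:2506.11756.

\bibitem[Lewbel(2012)]{Lewbel} Lewbel, A. (2012). Using heteroscedasticity to identify and estimate mismeasured and endogenous regressor models. \emph{Journal of Business \& Economic Statistics} 30, 67--80.

\bibitem[Loh(2019)]{Loh} Loh, I. (2019). Nonparametric identification and estimation with independent, discrete instruments. arXiv:1906.05231.

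\bibitem[Manski(1983)]{Manski} Manski, C.~F. (1983). Closest empirical distribution estimation. \emph{Econometrica} 51, 305--319.

\bibitem[Newey and Powell(2003)]{NP} Newey, W.~K. and J.~L. Powell (2003). Instrumental variable estimation of nonparametric models. \emph{Econometrica} 71, 1565--1578.

\bibitem[Newey et~al.(1999)]{NPV} Newey, W.~K., J.~L. Powell and F.~Vella (1999). Nonparametric estimation of triangular simultaneous equations models. \emph{Econometrica} 67, 565--603.

\bibitem[Poirier(2017)]{Poirier} Poirier, A. (2017). Efficient estimation in models with independence restrictions. \emph{Journal of Econometrics} 196, 1--22.

\bibitem[Reiers{\o}l(1950)]{Reiersol} Reiers{\o}l, O. (1950). Identifiability of a linear relation between variables which are subject to error. \emph{Econometrica} 18, 375--389.

\bibitem[Rothenh\"ausler et~al.(2019)]{RBM} Rothenh\"ausler, D., P.~B\"uhlmann and N.~Meinshausen (2019). Causal Dantzig: Fast inference in linear structural equation models with hidden variables under additive interventions. \emph{Annals of Statistics} 47, 1688--1722.

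\bibitem[Saengkyongam et~al.(2022)]{SHPP} Saengkyongam, S., L.~Henckel, N.~Pfister and J.~Peters (2022). Exploiting independent instruments: Identification and distribution generalization. \emph{Proceedings of the 39th International Conference on Machine Learning}. arXiv:2202.01864.

\bibitem[Simons(1977)]{Simons} Simons, G. (1977). An unexpected expectation. \emph{Annals of Probability} 5, 157--158.

\bibitem[Stone(1982)]{Stone} Stone, C.~J. (1982). Optimal global rates of convergence for nonparametric regression. \emph{Annals of Statistics} 10, 1040--1053.

\bibitem[Torgovitsky(2015)]{Torg} Torgovitsky, A. (2015). Identification of nonseparable models using instruments with small support. \emph{Econometrica} 83, 1185--1197.

\bibitem[Tsyawo and Soale(2021)]{TS} Tsyawo, E.~S. and A.-N. Soale (2021). A distance covariance-based estimator. arXiv:2102.07008, revised version.

\bibitem[Tsybakov(2009)]{Tsybakov} Tsybakov, A.~B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

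\bibitem[Yeredor(2000)]{Yeredor} Yeredor, A. (2000). Blind source separation via the second characteristic function. \emph{Signal Processing} 80, 897--902.

\end{thebibliography}

\end{document}
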